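\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Newton's method is PSPACE-complete on some tridiagonal Toeplitz absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the full step Newton method for the absolute value equation $z-A|z|=b$, where $A$ is a tridiagonal Toeplitz matrix with zero diagonal and off-diagonal entries of fixed rational modulus $a$. We assume that $A$ is skew-symmetric with $\sqrt2/3<a<1/2$, or symmetric with $0.497\le a<1/2$, so that $\|A\|_\infty<1$. For suitable bounded integer right-hand sides the method simulates any one-dimensional cellular automaton. It follows that termination from a given starting vector is PSPACE-complete to decide, and that there are terminating runs and cycles of length $2^{\Omega(n)}$. These survive perturbations of the data whose size does not depend on $n$. In particular, the bound of $n+1$ iterations stated by Radons and Rump for symmetric tridiagonal matrices does not hold.
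\end{abstract}

\section{Introduction}

For a real $n\times n$ matrix $A$ and $b\in\R^n$, consider the \textit{absolute value equation} (AVE)
\begin{align}\label{ave}
z-A|z|=b .
\end{align}
If $\|A\|_\infty<1$, it has exactly one solution. A standard way to look for it is the \textit{full step Newton method} (FN)
\begin{align}\label{fn}
z^{t+1}=(I-AS^t)^{-1}b ,
\end{align}
where $S^t$ is the diagonal matrix of the signs of $z^t$, zero counting as positive. The method terminates when $z^{t+1}=z^t$. It appears in \cite{GBRS15} and, in closely related forms, in \cite{BC08,Man09}.

For $\|A\|_\infty<1/2$ the FN terminates from every start, whereas it can cycle for norms slightly above $1/2$ \cite{GBRS15}. Cycles of the corresponding methods for complementarity problems and convex quadratic programs are given in \cite{BG12,CHR15}. One may hope that the simple matrices which come from discretizations behave better. Indeed, Radons and Rump \cite[Thms.~3.1(4) and 5.1]{RR20} state that $n+1$ iterations suffice whenever $|A|$ is symmetric and tridiagonal and $\|A\|_\infty<1$.

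We show that the FN can perform arbitrary computations on this class, even when the coefficients are constant. Let $T_n^\pm(a)$ be the $n\times n$ matrix with subdiagonal entries $a$, superdiagonal entries $\pm a$, and zeros elsewhere. Throughout, $a$ is a fixed rational number and $T_n$ denotes one of the two families
\begin{align}\label{families}
T_n^-(a)\ \text{ with }\ \tfrac{\sqrt2}{3}<a<\tfrac12,
\qquad\quad
T_n^+(a)\ \text{ with }\ 0.497\le a<\tfrac12 .
\end{align}
The AVE then reads $z_i-a(|z_{i-1}|\pm|z_{i+1}|)=b_i$. With the minus sign, this is one implicit Euler step for the conservation law $u_t+|u|_x=0$ with central differences and $\Delta t/\Delta x=2a$. All matrices in \eqref{fn} are strictly diagonally dominant, with condition numbers bounded independently of $n$.

\begin{theorem}\label{main}
Let $T_n$ be as in \eqref{families}. There are constants $C,\gamma,\omega>0$ and vectors $b^{(n)}\in\Z^n$ with $\|b^{(n)}\|_\infty\le C$, computable in time polynomial in $n$, such that the FN for $z-T_n|z|=b^{(n)}$ has the following properties.
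\begin{enumerate}
\item Given $z^0\in\{\pm1\}^n$, it is PSPACE-complete to decide whether the FN terminates from $z^0$.
\item For every large $n$ there is a start from which the FN terminates, but only after at least $2^{\gamma n}$ iterations.
\item For every large $n$ there is a start from which the FN enters a cycle of length at least $2^{\gamma n}$.
\end{enumerate}
Statements 2 and 3 remain true, with the same starts, for all real $A$ and $b$ with $\|A-T_n\|_\infty\le\omega$ and $\|b-b^{(n)}\|_\infty\le1$.
\end{theorem}

There are only $2^n$ sign patterns, so the two lower bounds are optimal up to the value of $\gamma$. The theorem is a consequence of Theorem \ref{simulation}, by which the FN on $T_n$ simulates any one-dimensional cellular automaton with constant overhead in space and time. The right-hand side is the program and the starting vector is the input.

The closest earlier results concern policy iteration, which is Newton's method for another class of piecewise linear equations. Fearnley \cite{Fea10} proved an exponential lower bound for it, and Fearnley and Savani \cite{FS18} proved that its analogue for games is PSPACE-complete to predict. Like the latter authors, we make an algorithm evaluate a circuit over and over. In their constructions the circuit is built into a specially designed graph. Here the graph is a path, its weights are prescribed, and all numbers have bounded size. For discretized obstacle problems, the growth of Newton iteration counts under mesh refinement is studied in \cite{PH26}. We know of no earlier superpolynomial lower bound for the FN on tridiagonal matrices.

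Our gates use the principle of Goto's parametron \cite{Got59}: a weak signal selects the sign of a variable while that variable is close to zero, and a periodic drive then turns the sign into an output. The drive is produced by a cycle of the FN itself.

\textit{Content and structure of this note:}
Section \ref{prelim} contains three auxiliary results. In Section \ref{sge} we use signed Gaussian elimination to find weak couplings and oscillators inside $T_n$. They are combined into a clocked gate in Section \ref{gate}. Section \ref{circuits} arranges Boolean circuits along a line, and Section \ref{newton} proves the main results. Section \ref{compare} gives explicit $3\times3$ counterexamples for both solvers treated in \cite{RR20}.

\section{Preliminaries}\label{prelim}

Absolute values and inequalities between vectors are taken entrywise, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. The all-ones vector is $\mathbf 1$. A \textit{signature} $S$ is a diagonal matrix with entries $s_i=\pm1$; we also write it as a list of signs. For given $A$ and $b$ we put
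$$z(S)\equiv(I-AS)^{-1}b .$$
Below, $\rho$ denotes a fixed number less than $1$; in the application $\rho=2a$.

Negating row $i$ of both $A$ and $b$ amounts to negating $z_i$ and $s_i$. It does not otherwise change an FN run whose iterates have no zero entries. Negating every second row turns $T_n^-(a)$ into a symmetric matrix whose off-diagonal entries alternate between $a$ and $-a$. \textit{We use this symmetric form of $T_n$ in all constructions.}

Partition the indices into sets $K$ and $J$, and let $\Sigma$ be a signature on $J$. Eliminating $J$ with the signs $\Sigma$, as in the signed Gaussian elimination of \cite{Rad16}, leaves the matrix
$$H\equiv A_{KK}+A_{KJ}\Sigma(I-A_{JJ}\Sigma)^{-1}A_{JK}.$$
We call $H$ a \textit{signed minor} of $A$. The indices in $J$ can be eliminated one at a time, in any order. The first lemma shows that the FN for $A$ can imitate the FN for any of its signed minors.

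\begin{lemma}\label{minor}
Let $\|A\|\le\rho$ and let $H$ be as above.
\begin{enumerate}
\item Each row sum of $|H|$ is at most the corresponding row sum of $|A|$.
\item For every $b$ there is a vector $c$ such that $z(S)_K=(I-HS_K)^{-1}c$ for all $S$ with $S_J=\Sigma$.
\item Every $c$ arises in this way from an explicit $b$ with $\|b\|=O(1+\|c\|)$, for which $\Sigma z(S)_J\ge\mathbf 1$ whenever $S_J=\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\equiv(I-A_{JJ}\Sigma)^{-1}A_{JK}$. If $x=Xy$, then $x=A_{JJ}\Sigma x+A_{JK}y$, so $\|x\|\le\rho\max(\|x\|,\|y\|)$. Hence $\|X\|\le1$, which gives the first claim. The second is block elimination. For the third, take $R\equiv1+\|c\|/(1-\rho)$ and
$$b_J\equiv R(I-A_{JJ}\Sigma)\Sigma\mathbf 1,\qquad b_K\equiv c-RA_{KJ}\mathbf 1 .$$
Then $z_K=(I-HS_K)^{-1}c$ and $z_J=R\Sigma\mathbf 1+XS_Kz_K$ solve the system, and $\|z_K\|\le R-1$.
\end{proof}

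Now let $A$ be symmetric and tridiagonal. For $p<i$ define the \textit{path product}
$$P_{pi}(S)=P_{ip}(S)\equiv\prod_{p\le j<i}a_{j,j+1}\prod_{p<j<i}s_j .$$

\begin{lemma}\label{flip}
Let $A$ be symmetric and tridiagonal with $\|A\|\le\rho$, and let $F$ be the set of indices at which $S$ and $S'$ differ. Then
\begin{align}\label{flipeq}
z_p(S')=\mu_p\,z_p(S)+2\sum_{i\in F\setminus\{p\}}\kappa_{pi}\,P_{pi}(S')\,s_i'\,z_i(S),
\end{align}
with coefficients that do not depend on $b$. Here $\mu_p=1$ for $p\notin F$, and
$$\tfrac{1-\rho}{1+\rho}\le\mu_p\le\tfrac{1+\rho}{1-\rho},\qquad
(1+\rho)^{-|p-i|-1}\le\kappa_{pi}\le(1-\rho)^{-|p-i|-1}.$$
If $\{p,i\}=\{1,n\}$, then $\kappa_{pi}=1/\det(I-AS')$.
\end{lemma}

\begin{proof}
With $B\equiv I-AS'$ we have $B(z(S')-z(S))=A(S'-S)z(S)$, and therefore
$$z(S')-z(S)=2\sum_{i\in F}z_i(S)\,(B^{-1}-I)e_i .$$
Let $\kappa_{pi}$ be the principal minor of $B$ that omits all indices from $p$ to $i$, divided by $\det B$. Cramer's rule gives $(B^{-1})_{pi}=\kappa_{pi}P_{pi}(S')s_i'$ for $p\ne i$, and $\mu_p=2\kappa_{pp}-1$ for $p\in F$. By Lemma \ref{minor}.1, adding one index to a principal minor of $B$ multiplies it by a pivot in $[1-\rho,1+\rho]$. The bounds follow.
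\end{proof}

The last lemma is known \cite{GBRS15}. We include a short proof.

\begin{lemma}\label{half}
If $\|A\|<1/2$, then the FN terminates from every start.
\end{lemma}

\begin{proof}
The iterates are eventually periodic. On the cycle let $w$ be the largest value of $\max_tz_i^t-\min_tz_i^t$ over all $i$. Either $s_i^t$ is constant, or $|z_i^t|\le w$ for all $t$. In both cases $s_i^{t-1}z_i^t$ varies by at most $2w$. Since $z^t=b+AS^{t-1}z^t$, we get $w\le2\|A\|w$, so $w=0$.
\end{proof}

\section{Signed Gaussian elimination}\label{sge}

Let $d\in(0,1/2)$ solve $d(1-d)=a^2$, and put $\lambda\equiv a/(1-d)<1$. A \textit{spacer of order $k$} is a set of $2k+1$ consecutive indices of $T_n$ that are eliminated with the following signs: $k$ times a sign $s$, then one free sign, then $k$ times a sign $s'$.

\begin{lemma}\label{spacer}
As $k\to\infty$, the elimination of a spacer adds $sd+o(1)$ to the diagonal entry of its left neighbor and $s'd+o(1)$ to that of its right neighbor. It couples the two neighbors symmetrically by an entry of modulus $\Theta(\lambda^{2k})$, whose sign can be prescribed by the choice of the free sign.
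\end{lemma}

\begin{proof}
Eliminating an index with sign $s$ and current diagonal entry $sy$ adds $s\,a^2/(1-y)$ to the diagonal entry of an adjacent index. The map $y\mapsto a^2/(1-y)$ is a contraction of $[-d,d]$ with constant $\lambda^2$ and fixed point $d$. Eliminating the spacer from its far end thus gives the first claim.

The new coupling is the path product across the spacer, divided by the product of the pivots. If we eliminate from both ends towards the middle, the pivots converge geometrically to $1-d$, and the last one lies in $[1-\rho,1+\rho]$. Their product is positive and of order $(1-d)^{2k}$. The path product has modulus $a^{2k+2}$ and contains the free sign as a factor.
\end{proof}

In particular, an index that lies between two spacers with opposite adjacent signs has diagonal entry $o(1)$.

We call a symmetric tridiagonal $3\times3$ matrix $H$ with $\|H\|<1$ an \textit{oscillator} if
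\begin{align}\label{osc}
h_{12}>0>h_{23}\qquad\text{and}\qquad\det(I-H)\det(I+H)<4h_{12}^2h_{23}^2 .
\end{align}

\begin{lemma}\label{cycle}
For every oscillator there is a right-hand side for which $z(S)$ has the following signs, all of them strict apart from the one zero:
$$
\begin{array}{c|cccc}
S&(+,+,+)&(-,-,+)&(+,-,-)&(+,-,+)\\ \hline
z(S)&(-,-,+)&(+,-,-)&(+,0,+)&(+,-,+)
\end{array}
$$
\end{lemma}

Thus the FN runs through a cycle of length three as long as the zero is resolved as positive. If it is resolved as negative once, the FN stays at $(+,-,+)$.

\begin{proof}
Let $q\equiv|h_{12}h_{23}|$. By \eqref{osc} there is a $\xi$ with
$$0<\det(I+H)/(2q)<\xi<2q/\det(I-H).$$
Choose the right-hand side so that $z(+,-,-)=(\xi,0,1)$. Then also $z(+,+,-)=(\xi,0,1)$. Now change the third sign. By \eqref{flipeq}, for $S=(+,s,+)$ we get
$$z_1(S)=\xi-2sq/\det(I-HS),\qquad z_2(S)<0,\qquad z_3(S)>0 .$$
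This gives the first and the last column.

Changing the first sign of $(+,-,+)$ preserves the sign of $z_1$ and decreases $z_2$. Finally, $z_3(-,-,+)$ has the same sign as $z_3(-,-,-)$. Changing the first sign of $(+,-,-)$ shows that the latter equals $1-2\xi q/\det(I+H)<0$.
\end{proof}

\begin{lemma}\label{exists}
Let $T_n$ be as in \eqref{families}. Three consecutive indices of suitable parity, or four consecutive indices of which one is eliminated, yield an oscillator $H$ in the limit when they are placed between suitable spacers whose orders tend to infinity.
\end{lemma}

\begin{proof}
For $T_n^-(a)$, take three indices with couplings $a,-a$. Let the adjacent spacer signs be $-$ on the left and $+$ on the right. For $T_n^+(a)$, take four indices, eliminate the third with sign $-$, and let both adjacent spacer signs be $-$. The respective limits are
$$
\begin{bmatrix}-d&a&0\\a&0&-a\\0&-a&d\end{bmatrix}
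\qquad\text{and}\qquad
\begin{bmatrix}-d&a&0\\a&-a^2&-a^2\\0&-a^2&-a^2-d\end{bmatrix}.
$$
Both have norm at most $\rho$ by Lemma \ref{minor}.

For the first matrix $\det(I\pm H)=1-d^2-2a^2$. Hence \eqref{osc} reads $1-d^2<4a^2=4d(1-d)$. This means $d>1/3$, that is, $a>\sqrt2/3$.

For the second matrix
$$\det(I+H)=(1-d)^3(1-2d),\qquad\det(I-H)=(1+d)^2(1+a^2)-a^4\le\tfrac{11}4,$$
and $4h_{12}^2h_{23}^2=4d^3(1-d)^3$. It suffices that $11(1-2d)<16d^3$. This holds for $d\ge4/9$, that is, for $a\ge2\sqrt5/9=0.4969\ldots$
\end{proof}

\section{The clocked gate}\label{gate}

Fix the oscillator $H$, a positive multiple $m$ of $6$, and a \textit{phase} $l\in\{0,\dots,m-1\}$. Put $N\equiv m+l+2$. A \textit{unit} is a symmetric tridiagonal matrix of norm at most $\rho$ with indices $-2,-1,0$ (the \textit{head}) and $1,\dots,N$ (the \textit{tail}). Index $N$ is its \textit{gate}. The unit depends on a parameter $\varepsilon\to0$ as follows.
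\begin{itemize}
\item The head block is $H+o(1)$, and the diagonal entries of the tail are $o(1)$.
\item For $1\le j<N$ we have $a_{j-1,j}=-\varepsilon_j$, and $a_{N-1,N}=r_N\varepsilon_N$. Here $\varepsilon_j=\Theta(\varepsilon)$ is positive and $r_N=\pm1$ is arbitrary.
\end{itemize}
Set $r_1\equiv1$ and $r_j\equiv-1$ for $1<j<N$. We call $r_j$ the \textit{rest sign} of index $j$.

The \textit{schedule} of the unit is the following $m$-periodic sequence of signatures $S^t$.
\begin{itemize}
\item On the head, $S^t$ is $(-,-,+)$, $(+,-,-)$, $(+,+,+)$ for $t=0,1,2\pmod3$.
\item A tail index $j<N$ has its rest sign, except when $t=j-1\pmod m$.
\item The gate has its rest sign, except that either sign may be prescribed for $t=l\pmod m$.
\end{itemize}
Put $z^t\equiv z(S^{t-1})$, with $t$ taken modulo $m$. Three entries have a special role: the \textit{trigger} $z_{-1}^2$, the \textit{input value} $z_N^l$, and the \textit{output value} $z_N^{l+1}$.

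\begin{proposition}\label{unit}
For all small $\varepsilon$ the unit has a right-hand side with the following properties.
\begin{enumerate}
\item The trigger, the input value and the output value are zero. All other entries of the vectors $z^t$ are nonzero and have the signs given by $S^t$.
\item The four numbers $z_{-1}^2,z_1^0,z_N^l,z_N^{l+1}$ are an invertible affine function of the entries $-1,1,N-1,N$ of the right-hand side.
\item If $S$ equals $(+,-,+)$ on the head, then $z(S)$ has the strict signs $(+,-,+)$ on the head, whatever the signs on the tail.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $u_0\equiv-s_0z_0$ and, on the tail,
$$v_j\equiv r_jz_j/(\varepsilon_1\cdots\varepsilon_j),\qquad u_j\equiv s_jz_j/(\varepsilon_1\cdots\varepsilon_j).$$
So $u_j=v_j$ if $j$ has its rest sign, and $u_j=-v_j$ otherwise. In these variables, with a rescaled right-hand side $c$, the linear systems have nonsingular limits as $\varepsilon\to0$. In the limit the head is the isolated oscillator, and the tail satisfies $v_j=c_j+u_{j-1}$.

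\textit{The limit system.} Give the head the right-hand side of Lemma \ref{cycle}. Then $u_0^t$ has period three, is negative for $3\mid t$, and is positive otherwise. Choose $c_1$ so that $v_1^t=0$ for $3\mid t$. Then $v_1^t>0$ for all other $t$.

Let $\eta_t\equiv v_1^t$ for $1-m\le t\le0$. For a small $\nu>0$ define recursively
\begin{gather*}
\theta_1\equiv0,\qquad\theta_j\equiv\eta_{j-1}+\nu\quad(2\le j\le N-2),\qquad
\theta_{N-1}\equiv\tfrac12(\eta_{N-2}+\eta_{N-1-m}),\\
\eta_j\equiv2\theta_j-\eta_{j-m}\quad(1\le j\le N-1),\qquad\theta_N\equiv\eta_{N-1},
\end{gather*}
and put $c_j\equiv\theta_{j-1}-\theta_j$ for $j\ge2$. Under the schedule, $u_j^t=-v_j^t$ exactly for $t=j\pmod m$, if $j<N$. Induction on $j$ therefore gives
\begin{align}\label{levels}
v_j^t=\eta_t-\theta_j\qquad(j-m\le t\le j-1).
\end{align}
For $\nu=0$ we have $\eta_1=-v_1^1<0$, and inductively $0=\eta_0>\eta_1>\dots>\eta_{N-2}$. Since $N-2-m\ge0$, also
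$$\eta_{N-2}<\theta_{N-1}=\eta_{N-3}-\tfrac12(\eta_{N-2-m}-\eta_{N-1-m})<\eta_{N-3}.$$
Fix $\nu>0$ so small that $\theta_j$ lies strictly between $\eta_{j-1}$ and $\eta_{j-2}$ for $2\le j<N$, with the ordering of the $\eta_j$ preserved. By \eqref{levels}, these indices have the scheduled strict signs. Moreover $\eta_{N-1}=\eta_{N-2}$. So $v_N^t$ vanishes for $t=l,l+1\pmod m$ and is positive otherwise.

Statement 2 holds in the limit. Indeed, the trigger depends only on the first of the four parameters, with nonzero coefficient. Next, $v_1^0$ depends only on the first two, with coefficient $1$ for $c_1$. Finally, $c_{N-1}$ and $c_N$ act on $(v_N^l,v_N^{l+1})$ with the coefficient vectors $(1,-1)$ and $(1,1)$. Statement 3 holds in the limit by Lemma \ref{cycle}.

\textit{Small positive $\varepsilon$.} Statements 2 and 3 persist by continuity. A change of size $o(1)$ in the four parameters achieves
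$$z_{-1}^2=z_N^l=z_N^{l+1}=0,\qquad z_1^0=-\varepsilon^{2m}.$$
All entries that were nonzero in the limit keep their signs, and $z_j^t=O(\varepsilon^j)$ on the tail. It remains to show that $z_1^t>0$ for $t=3,6,\dots,m-3$ and $z_{-1}^t>0$ for $t=5,8,\dots,m-1$.

In the first case apply \eqref{flipeq} with $S=S^{m-1}$ and $S'=S^{t-1}$. The smallest index at which they differ is $i=t$. The number $s_i'z_i(S)$ is negative of order $\varepsilon^t$. The path product $P_{1i}(S')$ contains $t-1$ negative couplings and $t-2$ negative signs, so it is negative of order $\varepsilon^{t-1}$. Larger indices contribute $O(\varepsilon^{2t+1})$. Hence $z_1^t-z_1^0$ is positive of order $\varepsilon^{2t-1}$, and $z_1^t>0$.

In the second case take $S=S^{t-1}$ and $S'=S^1$. The smallest index at which they differ is $2$, and $s_2'z_2(S)$ is negative of order $\varepsilon^2$. Here $s_0'=-1$ and $s_1'=1$, so $P_{-1,2}(S')$ is positive of order $\varepsilon^2$. Larger indices contribute $O(\varepsilon^6)$. Hence $z_{-1}^t>z_{-1}^2=0$.
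\end{proof}

\section{Circuits on a line}\label{circuits}

A \textit{cellular automaton} acts on a row of $\ell\ge2$ cells with states in a finite set. In each step every cell is updated by a fixed function of its own state and those of its two neighbors, a missing neighbor being replaced by a boundary symbol. We distinguish one state $\dagger$.

A \textit{line circuit} with $m$ layers is a finite set of gates at distinct integer positions, each assigned to a layer $l\in\Z/m\Z$. At every time $t=l\pmod m$, a gate of layer $l$ computes a bit from the bits computed at time $t-1$ by its inputs, which lie in layer $l-1$. It either copies a single input or takes the NAND of two inputs, one on each side of it. Some gates of layer $1$ are \textit{alarms}. An alarm copies an input on its left and is not an input of any gate. The other gates are \textit{ordinary}. For a constant $D$ we require:
\begin{itemize}
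\item[(L1)] The inputs of a gate are strictly closer to it than all other ordinary gates of the previous layer.
\item[(L2)] Every gate has a unique nearest alarm.
\item[(L3)] The distances between consecutive gates, from a gate to its inputs, and from a gate to its nearest alarm are at most $D$.
\end{itemize}

\begin{lemma}\label{layout}
For every cellular automaton there are constants $D$ and $m$, with $6\mid m$, such that for every $\ell$ one can construct in polynomial time a line circuit with $O(\ell)$ gates and the following properties. Configurations are encoded injectively by the bits of layer $0$. If this layer encodes a configuration at time $t$, it encodes the next configuration at time $t+m$. There is one alarm per cell, and its bit at time $t+1$ is $1$ exactly if the cell is in state $\dagger$.
\end{lemma}

\begin{proof}
Consider a row of one-bit registers. An \textit{operation} replaces a register by a copy of an adjacent register, or by the NAND of itself and an adjacent register. With enough spare registers we can shift bits, duplicate them, discard them, and combine adjacent ones by NAND. We can also exchange adjacent bits, by the usual planar crossover \cite{McC81}. Namely, with $w\equiv\operatorname{NAND}(x,y)$ one has
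$$x\oplus y=\operatorname{NAND}(\operatorname{NAND}(x,w),\operatorname{NAND}(w,y)),$$
and one passes from $(x,y)$ to $(x,x\oplus y,y)$ and then to $(y,x)$. Thus any fixed Boolean map can be evaluated by a fixed number of operations in a window of fixed length.

Give each cell a group of $h$ registers, where $h$ is a large constant. In one round, the pairs of cells $(1,2),(3,4),\dots$ exchange copies of their states. Then the pairs $(2,3),(4,5),\dots$ do so. Then each cell computes its new state, and the two end cells are treated separately. At the end of the round we let every register hold a function of the state of its cell, and one designated register per group indicates $\dagger$. Disjoint windows work in parallel. So a round consists of a constant number $m/2$ of steps, in each of which pairwise nonadjacent registers are updated. Idle steps ensure $6\mid m$.

For each register $w$ and each $l\in\{0,\dots,m-1\}$ create a gate in layer $l$ at position
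$$20mw+12m\chi+l .$$
The even layers have $\chi=0$ and copy the preceding gate of the same register. The odd layers carry out the steps. There $\chi=\pm1$ if register $w$ is updated with the help of register $w\pm1$. Otherwise $\chi=0$ and the gate is a copy.

Ignore the offsets $l$, which change distances by less than $m$, and measure in units of $m$. An odd gate with $\chi\ne0$ has distance $8$ from register $w+\chi$, distance $12$ from register $w$, and at least $28$ from the others. The even gate that follows it has distance $12$ from its input and at least $20$ from the others. Any other gate has distance $0$ from its input and at least $8$ from the others. This proves (L1) for these gates.

For each designated register $w$, put an alarm at $20mw+m$ that copies the gate at $20mw$. It satisfies (L1) as well. The alarms and the midpoints between consecutive alarms are congruent to $m$ modulo $2m$, and no ordinary gate is. This gives (L2), and (L3) is clear.
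\end{proof}

\section{Full step Newton method}\label{newton}

Call an initial configuration \textit{admissible} if the state $\dagger$ either never occurs in its evolution, or first occurs in all cells at once.

\begin{theorem}\label{simulation}
Let $T_n$ be as in \eqref{families}, and fix a cellular automaton. There are constants $m,L,C,\omega>0$ such that for all $\ell\ge2$ and $n\ge L\ell$ one can compute, in time polynomial in $n$, a vector $\hat b\in\Z^n$ with $\|\hat b\|\le C$ and the following property.

Every admissible configuration of $\ell$ cells has a start $z^0\in\{\pm1\}^n$, computable in polynomial time, such that for all $A,b$ with $\|A-T_n\|\le\omega$ and $\|b-\hat b\|\le1$:
\begin{enumerate}
\item Until $\dagger$ occurs, the signs of the FN iterate $z^{mt}$ encode the configuration after $t$ steps.
\item The FN terminates if and only if $\dagger$ occurs.
\end{enumerate}
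\end{theorem}

\begin{proof}
Take the circuit of Lemma \ref{layout}. All constants below are independent of $\ell$ and $n$.

\textit{Step 1: the signed minor.} For each gate of the circuit, in the order of their positions, we form a unit whose phase is the layer of the gate. Its head is given by Lemma \ref{exists}. Its remaining couplings come from spacers of order $k$, and the two spacer signs adjacent to a tail index are opposite. Two consecutive units whose gates have distance $x$ in the circuit are separated by a spacer of order $xk'$. We call the resulting coupling a \textit{link}. Spacers of order $k'$ precede the first unit and follow the last one, and all leftover indices are eliminated with sign $+$. Call this signed minor $M$.

Let $\varepsilon=\Theta(\lambda^{2k})$ and $\delta=\Theta(\lambda^{2k'})$ be positive and rational. By Lemma \ref{spacer}, a link has modulus $\Theta(\delta^x)$. As $k'\to\infty$, the matrix $M$ differs by $o(1)$ in norm from a direct sum of units, of which there are only finitely many kinds. Fix $k$ so large that Proposition \ref{unit} applies to all of them and that their tail rows have absolute sums below $1/8$. From now on only $\delta$ tends to zero. Once it is fixed, the construction needs $O(\ell)$ indices of $T_n$.

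The signs of the links and the rest signs of the gates are still free. We identify a circuit gate $p$ with the gate index of its unit and write $r_p$ for its rest sign. Suppose that gates $p$ and $i$ have distance $x$ in the circuit, and that $j\ne i$ is an index in the unit of $p$. The path from $i$ to $j$ meets at most $x+1$ units, so the coefficients in \eqref{flipeq} satisfy
\begin{align}\label{decay}
C_0^{-x-1}\delta^x\le\kappa_{ji}|P_{ji}(S)|\le C_0^{x+1}\delta^x
\end{align}
for a constant $C_0$ and all $S$. At most two gates lie at any given distance. Hence sums over distant gates are bounded by geometric series.

\textit{Step 2: the signs.} The \textit{state} of gate $p$ is $f_p\equiv r_ps_p$, so $f_p=1$ means rest. We will choose a polarity $\pi_p=\pm1$ and represent the bit $1$ by $f_p=\pi_p$. At time $t$ we intend the signature to follow the schedules, with the gates of layer $t$ carrying their bits.

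The output value of a gate $i$ will have the sign $r_i$. A change of its state to $f_i'$ then enters \eqref{flipeq} with $s_i'z_i=f_i'|z_i|$. A gate strictly inside a path contributes to the path product the sign of its left coupling and its own sign, which together give its state. Consequently, the direction in which gate $i$ moves $r_pz_p$, for a gate $p$ to its right, is determined by $f_i'$, the schedules, and the link signs and gate states between $i$ and $p$. If $p$ lies to the left of $i$, there is an additional factor $r_ir_p$.

Say that an input of $p$ is \textit{correctly oriented} if raising its bit from $0$ to $1$ increases $\pi_pr_pz_p$ when $p$ is a copy, and decreases it when $p$ is a NAND. Here $z_p$ is the input value of $p$, and all alarms carry the bit $0$. By (L1), no other ordinary gate of the previous layer lies between $p$ and its input. So this notion does not depend on the other bits.

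Let $S^\dagger$ be the intended signature at time $1$ when all cells are in state $\dagger$. Go through the gates $p$ from left to right and make the following choices.
\begin{itemize}
\item[(a)] If $p$ has an input on its left, choose $\pi_p$ so that this input is correctly oriented. Otherwise let $\pi_p=1$.
\item[(b)] If $p$ is an alarm, choose $r_p$ so that $\pi_pP_{jp}(S^\dagger)<0$, where $j$ is the trigger index of its own unit.
\item[(c)] If there is a next gate $p'$, let $i$ be the alarm nearest to $p'$, and let $j,j'$ be the trigger indices of the units of $p,p'$. If $i$ lies to the left of $p'$, choose the sign of the link between the two units so that $\pi_iP_{j'i}(S^\dagger)<0$. Otherwise choose it so that $P_{ji}(S^\dagger)$ and $P_{j'i}(S^\dagger)$ have the same sign.
\end{itemize}
Each choice depends only on earlier ones. In particular, the last condition involves only the stretch from $j$ to $j'$. By (b) and (c),
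\begin{align}\label{lethal}
\pi_iP_{ji}(S^\dagger)<0\quad\text{for every trigger index $j$ and the alarm $i$ nearest to its unit.}
\end{align}
None of this depends on the rest signs of the ordinary gates. We choose those from right to left, so that every input on the right of a gate is correctly oriented as well. This fixes $M$.

\textit{Step 3: the right-hand side.} The \textit{reference schedule} is the one in which all ordinary gates are at rest and the alarms carry the bit $0$ at time $1$. Start with the right-hand sides of Proposition \ref{unit}, approximated by rationals to within $\delta$. Consider the affine map which sends the four parameters of every unit to its four distinguished entries under the reference schedule. Its linear part is within $o(1)$ in norm of a block diagonal matrix with bounded inverse. We can therefore assign any values within $o(1)$ of the original ones to these entries, by a change of size $o(1)$ in the right-hand side.

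Put $\beta\equiv\delta^{D+3}$. In every unit we keep $z_1^0=-\varepsilon^{2m}$ and prescribe
\begin{itemize}
\item the trigger $\delta^{D+2}$;
\item the output value $r_p\beta$ for an ordinary gate $p$, and $r_p\delta$ for an alarm;
\item an input value of size $O(\beta)$, to be specified below.
\end{itemize}
All entries other than triggers, input values and output values then have their scheduled signs, and moduli bounded below by a constant.

Now let the ordinary gates of layer $t-1$ carry arbitrary bits. By \eqref{flipeq} and \eqref{decay}, every entry of $z^t$ changes by $O(\beta)$. The output value of such a gate is multiplied by a positive factor $\Theta(1)$ and shifted by $O(\delta\beta)$. Hence all signs of $z^t$ are as scheduled, except possibly those of the input values in layer $t$. The changes depend only on $M$, the bits and the prescribed output values. In particular, they do not depend on the prescribed input values.

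Let $p$ be a gate of layer $t$, and let $x\le D$ be the largest distance from $p$ to one of its inputs. Let $V$ be the change of $\pi_pr_pz_p^t$ from its reference value, as a function of the input bits, when the other ordinary gates of layer $t-1$ are at rest. Then $V=O(\beta)$. By Step 2 and \eqref{decay}, raising one input bit moves $V$ in the correct direction by at least $c\beta\delta^x$, for a constant $c>0$.

For a copy, choose the reference input value so that zero lies halfway between the two resulting values of $\pi_pr_pz_p^t$. For a NAND, let zero lie halfway between the value for the bits $(1,1)$ and the smallest of the other three. By (L1) and \eqref{decay}, the remaining ordinary gates of layer $t-1$ change $z_p^t$ by only $O(\beta\delta^{x+1})$. For small $\delta$, the sign of $z_p^t$ therefore represents the correct bit, and $|z_p^t|\ge c\beta\delta^D/4$.

Start with the scheduled signature at time $0$, with layer $0$ encoding the initial configuration. By induction, the FN for $M$ evaluates the circuit up to and including the first time at which an alarm computes the bit $1$. If $\dagger$ never occurs, the heads cycle forever and the FN does not terminate.

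\textit{Step 4: termination.} Suppose that $\dagger$ occurs. By admissibility, the signature at the next time, which is $1$ modulo $m$, is $S^\dagger$. Compare it with the signature that differs from it only in that all alarms carry the bit $0$. Under the latter, every trigger is $\delta^{D+2}+O(\beta)$ and every alarm $i$ has the output value $r_i\delta+O(\beta)$.

Let a unit have its nearest alarm at distance $x\le D$. By \eqref{flipeq}, \eqref{decay} and \eqref{lethal}, this alarm lowers the trigger by $\Theta(\delta^{x+1})$. By (L2), all other alarms together contribute $O(\delta^{x+2})$. So all triggers become negative at once. The outer head entries change by $O(\delta)$ and stay positive. Every head now has the signs $(+,-,+)$. By Proposition \ref{unit}.3 it keeps them, with a constant margin, whatever happens on the tails.

Fix $\delta$ so small that all of the above holds and the tail rows of $|M|$ have sums at most $1/4$. By Lemma \ref{minor}, the rest of the run is the FN for the signed minor on the tail indices, which has norm at most $1/4$. It terminates by Lemma \ref{half}.

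\textit{Step 5: return to $T_n$.} Lemma \ref{minor}.3 provides a bounded rational right-hand side for $T_n$. Extend the start by the elimination signs, and undo the row negations in the skew-symmetric case. The sign conditions that we have used concern all entries until the alarms are raised, and from then on the heads and the eliminated indices, for arbitrary signs on the tails. They all hold with a constant margin.

Multiply the right-hand side by a constant so that this margin exceeds $10/(1-\rho)$, and round it to an integer vector $\hat b$. For every signature $S$, replacing the data by $A$ and $b$ as in the theorem changes $z(S)$ by at most
$$\frac{2+\omega\|z(S)\|}{1-\rho-\omega}.$$
Since $\|z(S)\|$ is bounded, this is less than the margin for a small constant $\omega$. For small $\omega$, the signed minor of $A$ on the tail indices also has norm below $1/2$. So the simulation and the termination argument apply to $A$ and $b$ directly.

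Apart from finitely many constants, the construction consists of sign choices and the solution of polynomially many rational linear systems of size $O(n)$. It runs in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The FN terminates if and only if it does so within $2^n+1$ steps. These can be carried out in polynomial space, since each iterate is determined by the preceding signature.

There is a fixed deterministic Turing machine that never leaves the cells holding its input and whose acceptance problem is PSPACE-complete \cite[Problem AL3]{GJ79}. Make it loop instead of rejecting. Add two modes, selected by the first symbol, in which it runs a binary counter on the remaining cells. In one mode it halts on overflow, and in the other it counts forever.

A cellular automaton simulates this machine step by step. When the machine halts, we let a signal travel to the left end and start a firing squad synchronization on a second track. This is a cellular automaton which, started from one end of a row of any length, brings all cells into a firing state simultaneously and none of them earlier \cite{Wak66}. With $\dagger$ as the firing state, the initial configurations of the machine are admissible, and $\dagger$ occurs exactly if the machine halts.

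Apply Theorem \ref{simulation} with an integer $L$ and $\ell=\lfloor n/L\rfloor$, and let $b^{(n)}\equiv\hat b$. For the finitely many $n<2L$ take $b^{(n)}\equiv0$. This proves PSPACE-hardness. In the two counting modes the automaton passes through $2^{\Omega(\ell)}$ distinct configurations, before halting and within one period respectively. Distinct configurations are encoded by distinct signatures. Statements 2 and 3 follow, together with their stability.
\end{proof}

\begin{remark}
Until the alarms are raised, every entry of every iterate has a modulus between two positive constants. The exponentially long sequences of signatures are therefore unchanged if each linear system is solved only up to a sufficiently small relative error in the maximum norm, independent of $n$. Our constants are far too poor to infer anything about standard double precision.
\end{remark}

\section{Comparison of both solvers}\label{compare}

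Theorem 3.1(4) of \cite{RR20} asserts that, if $|A|$ is symmetric and tridiagonal with $\|A\|<1$, then $z_i$ has the sign of $b_i$ whenever $|b_i|$ is maximal. The tridiagonal cases of Theorems 4.1 and 5.1 there, on the signed Gaussian elimination and on the FN, rest on this assertion. All three fail for $n=3$. Our examples do not concern conditions (1)--(3) of that paper.

For the direct solver take
$$A\equiv\frac25\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad
z\equiv\begin{bmatrix}50\\5\\50\end{bmatrix},\qquad
b\equiv z-A|z|=\begin{bmatrix}28\\-35\\28\end{bmatrix}.$$
Here $\|A\|=4/5$. The entry of largest modulus in $b$ is negative although $z>0$, so the first sign chosen by the elimination is wrong.

For the FN take the oscillator and right-hand side
$$A\equiv\frac5{11}\begin{bmatrix}-1&1&0\\1&0&-1\\0&-1&1\end{bmatrix},\qquad
b\equiv\begin{bmatrix}5\\-3\\5\end{bmatrix}.$$
Here $\|A\|=10/11$, and the signatures cycle through $(+,+,+)$, $(-,-,+)$, $(+,-,-)$ without any zero entry.

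The equations in Theorem \ref{main} are themselves easy. The iteration $z\mapsto b+T_n|z|$ contracts with factor $2a$. Moreover, Chen and Xia \cite{CX26} show that, for $\|A\|$ bounded by a constant less than one, $O(n)$ steps suffice if each step reverses only the sign of a mismatched entry of largest modulus. On our instances, reversing all mismatched signs at once thus turns a linear number of steps into an exponential one.

We do not claim that the ranges in \eqref{families} are sharp. Lemma \ref{half} guarantees termination for $a<1/4$, and the exact thresholds remain open. Our starting vectors are also specially chosen, and we leave open whether Theorem \ref{main} has an analogue for a fixed rule such as $z^0=b$, with the input placed in the right-hand side.

\end{document}
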